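\documentclass[aps,prx,onecolumn,notitlepage,longbibliography]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\cKS}{c_\text{\tiny KS}}
\newcommand{\bs}{{\bm s}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dive}{div}

\begin{document}

\title{Replicated Monte Carlo with a saturating coupling reaches the Kesten--Stigum threshold\\ with a size-independent number of replicas}
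\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Angelini and Ricci-Tersenghi observed that a few coupled replicas allow Simulated Annealing to find a planted coloring down to the Kesten--Stigum (KS) threshold of Belief Propagation. They asked whether this is general, why it happens, and whether the coupling can be optimized. We prove that the threshold is reached once the coupling depends on the vertex degree and saturates when the replicas agree strongly. For every $q\ge3$ and every mean degree $c>(q-1)^2$, there are a temperature, a coupling and a number of replicas, all independent of the size $N$, for which the Metropolis dynamics achieves weak recovery in $O(\log N)$ sweeps from every initial configuration. The algorithm discards the vertices of very large degree and uses an explicit stopping rule. If an adversary edits $n_e\le\varepsilon N$ edges, for a small constant $\varepsilon$, the same algorithm succeeds in $O(\log N+n_e)$ sweeps. The result extends to sparse block models with equal expected degrees and a primitive mean matrix, with a color-balancing term in the assortative case. The parameters depend on the model, and the number of replicas we need grows as the threshold is approached. The proof rests on an inequality of \L ojasiewicz type between relative entropy and dissipation, which excludes trapping before the signal is found.
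\end{abstract}

\maketitle

\section{Introduction}

Many inference problems on sparse random graphs have a range of parameters in which the signal is identifiable but no efficient algorithm is known. The standard example is planted $q$-coloring with $q\ge5$~\cite{KZ,DKMZ}. Efficient recovery is conjectured to begin at the Kesten--Stigum (KS) mean degree $\cKS=(q-1)^2$, where the uninformative fixed point of Belief Propagation (BP) becomes unstable. Above the KS threshold, linearized versions of BP provably work~\cite{Mas,MNS,BLM,AS}.

Monte Carlo methods are used far more widely than BP, and much less is known about them. Angelini and Ricci-Tersenghi~\cite{ART} found numerically that, for $q=5$, Simulated Annealing is caught by glassy states unless $c\gtrsim18$, although $\cKS=16$. They also found that Replicated Simulated Annealing (RSA)~\cite{Bal}, in which $y$ copies of the system attract each other, appears to close this gap with small $y$ and about $N$ sweeps. They asked whether this optimality is general, what its reason is, and whether a better choice of coupling improves the algorithm. Behind these questions is the search for a Monte Carlo algorithm that has the threshold of BP and tolerates graphs that are not locally tree-like.

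The rigorous results we know of stop short of this goal. Liu \emph{et al.}~\cite{LMRRW} proved that Glauber dynamics recovers two communities in polynomial time when the signal exceeds the KS value by a large constant factor. In the dense spiked Wigner model, Rajaraman and Wu~\cite{RW} reach the threshold under a mixing hypothesis. Logarithmic time scales have been obtained in dense spiked models for Langevin dynamics~\cite{GGY}, and for Glauber dynamics from a warm start at large signal~\cite{PS}. Averaged chains have been analyzed for tensor PCA~\cite{DS}, and the statics of two coupled copies has been studied with the cavity method~\cite{ABR}. Recovery at the KS threshold under adversarial edits is known through semidefinite programming and spectral methods~\cite{DdNS,MRW,HHMRS}.

Here we keep the Metropolis dynamics of RSA and the energy of each replica, and change the coupling in two ways. Its strength depends on the degree of the vertex, and the field it exerts on a replica is capped. We also discard the vertices of very large degree, and stop when a simple observable crosses a given level. For this algorithm we prove the following.
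\begin{description}
\item[The KS threshold with finitely many replicas]\hfill\\
For all $q\ge3$ and $c>\cKS$, a number of replicas independent of $N$ gives a positive overlap with the planted coloring.
\item[Nearly linear time from any initial condition]\hfill\\
The algorithm stops after $O(\log N)$ sweeps, that is $O(N\log N)$ spin updates, wherever it starts.
\item[Robustness]\hfill\\
The overlap stays positive when up to $\varepsilon N$ edges are edited adversarially, for a small $\varepsilon>0$. Each edit costs at most $O(1)$ further sweeps.
\item[Generality and mechanism]\hfill\\
The same holds above the KS threshold in every sparse block model with equal expected degrees and a primitive mean matrix. Assortative models need a term that balances the colors. In all cases the reason is that the coupling turns the Hessian of the replicated free energy into a Bethe Hessian.
\end{description}

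The recovery we prove is weak: the overlap is a positive constant, which may be small. The parameters are tuned to the model, and our bound on $y$ diverges as $c\downarrow\cKS$. We prove nothing about the uniform, unsaturated coupling simulated in Ref.~\cite{ART}.

The main difficulty is that, at fixed $y$, the thermal noise at each vertex is of order one, while the signal has to grow from the scale $N^{-1/2}$. The dynamics therefore cannot be replaced by its deterministic limit $y\to\infty$. We work instead with the relative entropy of the process conditioned on not having stopped.

Section~\ref{sec:model} introduces the models and the spectral property we use. Section~\ref{sec:RSA} defines the algorithm and states the theorems. Section~\ref{sec:landscape} describes the free-energy landscape, and Sec.~\ref{sec:escape} derives the running time from it. Section~\ref{sec:discussion} discusses what remains open. Three technical proofs are given in the appendices.

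\section{The planted coloring problem and its Bethe Hessian}
\label{sec:model}

We treat planted coloring as a special block model. Each of $N$ vertices receives an independent color $s_i^*\in[q]$, $q\ge2$, with law $p=(p_r)$, where all $p_r>0$. Each pair $i,j$ is then an edge of $G$ independently with probability $W_{s_i^*s_j^*}/N$, for a fixed symmetric nonnegative matrix $W$. Throughout, we assume that the mean matrix $M_{rr'}=W_{rr'}p_{r'}$ is primitive and that all its rows sum to the same $c>1$.

The eigenvalues $c=\mu_1>|\mu_2|\ge\dots\ge|\mu_q|$ of $M$ are real. We take eigenvectors $\varphi_1\equiv1,\varphi_2,\dots,\varphi_q$ orthonormal in $L^2(p)$. The model is \emph{above the KS threshold} if $\mu_2^2>c$. Planted coloring with $q\ge3$ has uniform $p$ and $W_{rr'}=\frac{cq}{q-1}(1-\delta_{r,r'})$. Then $\mu_2=-c/(q-1)$, and the condition reads $c>(q-1)^2$.

The overlap of an estimate $\hat s\in[q]^N$ is
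\begin{equation}
Q=\frac{1}{1-1/q}\,\max_{\omega\in S_q}\frac1N\sum_{i}\big(\delta_{s_i^*,\omega(\hat s_i)}-p_{\omega(\hat s_i)}\big).
\end{equation}
For uniform $p$ this is the overlap of Ref.~\cite{ART}. Weak recovery means that $Q$ exceeds a positive constant with high probability (w.h.p.), that is, with probability tending to one.

Above the threshold we can fix a real $\theta$ with
\begin{equation}\label{eq:theta}
c\,\theta^2<1<\theta\mu_2,\qquad \theta\mu_j\ne1\ \text{ for all }j .
\end{equation}
For a graph with adjacency matrix $A$ and degree matrix $D=\diag(d_i)$, the Bethe Hessian~\cite{SKZ} is $\cB=I-\theta A+\theta^2(D-I)$. We use a shifted and pruned version of $\cB/|\theta|$. Given positive constants $\delta,\Delta,b$, let $V=\{i:d_i\le\Delta\}$ and define on $V$
\begin{equation}\label{eq:K}
K=\diag(w_i)+J,\qquad w_i=\frac{1+\theta^2(d_i-1)}{|\theta|}+\delta,\qquad
J_{ij}=\begin{cases}A_{ij}&\text{if }\mu_2<0,\\ -A_{ij}+b/N&\text{if }\mu_2>0,\end{cases}
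\end{equation}
for $i\ne j$, with $J_{ii}=0$. The degrees are those before pruning. For the coloring problem $J$ is just the adjacency matrix of the pruned graph.

We write $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for operator norms.

\begin{definition}
Let $0<\alpha\le1\le L$. Let $K_0$ be a symmetric matrix indexed by a set $V_0$ with $|V_0|\le N$, and let $Z$ be a $V_0\times k$ matrix with $1\le k\le L$ and $\|Z\|\le L$. The pair $(K_0,Z)$ is \emph{$(\alpha,L)$-spiked} if
\begin{itemize}
\item[(S1)] $K_0+ZZ^T\succeq\alpha I$;
\item[(S2)] there is a $k$-dimensional subspace $\mathcal V$ on which $\ip{v}{K_0v}\le-\alpha|v|^2$ and $\max_i|v_i|\le L|v|/\sqrt N$.
\end{itemize}
\end{definition}

\begin{proposition}\label{prop:spec}
For a model above the KS threshold and $\theta$ as in \eqref{eq:theta}, there are positive constants $\delta,\Delta,b,\alpha,L,\varepsilon_0$ such that the following holds w.h.p. Let $Z$ have the columns $\big(\sqrt{b/N}\,\varphi_j(s_i^*)\big)_i$, one for each $j\ge2$ with $\theta\mu_j>1$. For every $V_0\subset V$ with $|V\setminus V_0|\le\varepsilon_0N$, the restrictions of $K$ and $Z$ to $V_0$ form an $(\alpha,L)$-spiked pair.
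\end{proposition}

The proof, in App.~\ref{app:spec}, uses the theorem of Bordenave, Lelarge and Massouli\'e~\cite{BLM}. Closely related statements on the outliers of $\cB$, and test vectors built from the planted colors, appear in Refs.~\cite{MRW,SZ,DM}.

\section{Replicated Simulated Annealing with a saturating coupling}
\label{sec:RSA}

Let $E_q\subset\mathbb R^q$ be the subspace of vectors with zero sum, and let $e(r)\in E_q$ be the $r$th basis vector minus $(1/q,\dots,1/q)$. Matrices indexed by $V$ act on $E_q^V$ one component at a time. A configuration $\bs=(s_i^a)$ consists of $y$ replicas $s^a\in[q]^V$. The energy of one replica and the magnetization of a vertex are
\[
H_0(s)=\sum_{i<j}J_{ij}\,\delta_{s_i,s_j},\qquad m_i=\frac1y\sum_{a=1}^ye(s_i^a).
\]
In Ref.~\cite{ART} the coupling energy at vertex $i$ is $-\frac{\gamma}{2y}\sum_{a\ne a'}\delta_{s_i^a,s_i^{a'}}=-\frac{\gamma y}2|m_i|^2+\text{const}$. Its Boltzmann factor is a Gaussian integral over a field $h_i\in E_q$ acting on all the replicas. We restrict this field to a ball:
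\begin{equation}\label{eq:pi}
\pi(\bs)\propto e^{-\beta\sum_aH_0(s^a)}\prod_{i\in V}\int_{|h_i|\le\rho}\exp\Big(y\ip{h_i}{m_i}-\frac{y|h_i|^2}{2\beta\gamma_i}\Big)\,dh_i .
\end{equation}
The choice $\rho=\infty$, $\gamma_i\equiv\gamma$ gives back the original coupling. For finite $\rho$ the factor at $i$ still depends only on the number of agreeing pairs of replicas, and it can be tabulated in advance. The motivation for the cap is that, for $q\ge3$, the replicas at one vertex form a Potts ferromagnet with a first-order transition. Without the cap they may lock onto an arbitrary color before the signal has grown.

We call the parameters \emph{admissible} if
\begin{equation}\label{eq:adm}
\Big|\frac1{\beta\gamma_i}-\frac1q-\frac{\beta w_i}{q^2}\Big|\le\beta^2\ \ \text{for all }i,\qquad \beta^2\le\rho\le2\beta^2,\qquad y\ge q^2\beta^{-7}.
\end{equation}
In particular, $\gamma_i$ can be taken to depend only on $d_i$. The algorithm has three steps.
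\begin{enumerate}
\item Compute $V$, $J$ and $K$ from the observed graph.
\item Run the Metropolis dynamics for $\pi$. Each spin $s_i^a$ proposes a uniform color at rate one, and a move $\bs\to\bs'$ is accepted with probability $\min\{1,\pi(\bs')/\pi(\bs)\}$. One unit of time is one sweep. Stop at the first time $\tau$ at which the configuration is outside
\begin{equation}\label{eq:Omega}
\Omega=\{\bs:\ \ip{\tilde m}{K\tilde m}>-\eta N\},\qquad \tilde m=qm/\rho .
\end{equation}
\item Independently for each $i\in V$, output the color $\hat s_i$ that $i$ has in a uniformly chosen replica. Color the discarded vertices uniformly at random.
\end{enumerate}
Keeping track of the color counts, one update of the chain and of $\ip{\tilde m}{K\tilde m}$ costs $O(1)$ operations.

\begin{theorem}\label{thm:main}
Consider planted $q$-coloring with $q\ge3$ and $c>(q-1)^2$, or any model of Sec.~\ref{sec:model} above the KS threshold. There are $\theta$ and positive $\delta,\Delta,b,\eta,\beta_0$, depending only on the model, with the following property. For every fixed $0<\beta\le\beta_0$ and fixed admissible parameters, there are $\varepsilon,Q_0,C>0$ independent of $N$ such that, w.h.p.\ over $(s^*,G)$:

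For every graph $G'$ obtained from $G$ by inserting or deleting $n_e\le\varepsilon N$ edges, and for every initial configuration, the algorithm run on $G'$ satisfies
\[
\tau\le C(\log N+n_e)\qquad\text{and}\qquad Q\ge Q_0
\]
with probability at least $1-2/N$.
\end{theorem}

The edits may depend on $G$ and $s^*$, and may create any kind of short loop. They also cover the ensemble with exactly $cN/2$ edges, which is w.h.p.\ within $\sqrt N\log N$ edits of ours.

If the inequalities \eqref{eq:adm} are strict, they hold on an interval of temperatures with $\gamma_i,\rho,y$ fixed. Since the initial configuration is arbitrary, Theorem~\ref{thm:main} applies to every annealing schedule that holds one such temperature, with $\beta\le\beta_0$, for $C(\log N+n_e)$ sweeps.

The dynamical content of Theorem~\ref{thm:main} involves no randomness of the graph.

\begin{theorem}\label{thm:dyn}
Given $q\ge2$, $\alpha$ and $L$, there are $\eta,\beta_0>0$ such that the following holds for $0<\beta\le\beta_0$ and admissible parameters. Let $V$ be the disjoint union of $V_0$ and $V_1$, with $|V|\le N$ and $|V_1|\le\beta^2N$. Let $J$ be symmetric with zero diagonal, and suppose $\sum_j|J_{ij}|\le L$ and $|w_i|\le L$ for all $i$. Suppose that the restriction $K_0$ of $K=\diag(w_i)+J$ to $V_0$ belongs to an $(\alpha,L)$-spiked pair $(K_0,Z)$. Then, for $N\ge N_0$, every initial configuration and all $t\ge0$,
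\[
\PP(\tau>t)\le\exp\big[C(\log N+|V_1|)-\kappa t\big].
\]
The positive constants $C,\kappa,N_0$ depend only on $q,\alpha,L,\beta,\rho,y$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume the conclusion of Proposition~\ref{prop:spec}, and that the planted color frequencies are $p+o(1)$. Enlarge $L$ so that it bounds $\Delta+b$ and all possible values of $w_i$. Let $V,K$ be computed from $G'$. Let $V_1\subset V$ consist of the vertices touched by an edit, so that $|V_1|\le2n_e$. On $V_0=V\setminus V_1$ the matrices built from $G$ and from $G'$ coincide, and $V_0$ misses at most $2n_e$ vertices of the pruned $G$. For small $\varepsilon$, Theorem~\ref{thm:dyn} gives the bound on $\tau$ with probability at least $1-1/N$.

At time $\tau$ we have $\ip m{Km}\le-\eta'N$, where $\eta'=\eta\rho^2/q^2$. Since $|m_i|\le1$, restricting $m$ to $V_0$ changes this form by at most $4L|V_1|$. For small $\varepsilon$, (S1) then gives $|Z^Tm_{V_0}|^2\ge\eta'N/2$. Decreasing $\varepsilon$ again to restore the vertices of $V_1$, we find $j\ge2$ and a color $r$ with
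\[
\Big|\frac1N\sum_{i\in V}\varphi_j(s_i^*)\,m_i(r)\Big|\ge\eta'',
\]
for a constant $\eta''>0$. Define $\mathsf O_{rr'}=N^{-1}\sum_i\delta_{\hat s_i,r}(\delta_{s_i^*,r'}-p_{r'})$. Given the stopped configuration, $\hat s_i=r$ with probability $1/q+m_i(r)$, where $m_i=0$ off $V$. By Hoeffding's inequality and $\sum_{r'}p_{r'}\varphi_j(r')=0$, we get $|\sum_{r'}\mathsf O_{rr'}\varphi_j(r')|\ge\eta''-o(1)$ with probability at least $1-1/N$. Thus $\mathsf O$ is bounded away from zero, while its row and column sums are $o(1)$.

Consider a nonzero matrix $\mathsf O'$ with zero row and column sums. The numbers $\sum_r\mathsf O'_{r\omega(r)}$, $\omega\in S_q$, average to zero. They do not all vanish, because $\mathsf O'$ lies in the span of the permutation matrices. By compactness their maximum is at least a positive constant times $\|\mathsf O'\|$. Applying this to the projection of $\mathsf O$ on such matrices gives $Q\ge Q_0$.
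\end{proof}

\section{The free-energy landscape}
\label{sec:landscape}

In this section, the next one, and Apps.~\ref{app:single} and \ref{app:landscape}, we assume the hypotheses of Theorem~\ref{thm:dyn}. Constants in $O(\cdot)$ depend only on $q,\alpha,L$, and $\beta_0$ is small in terms of these. The positive constants $C,\kappa$ may also depend on $\beta,\rho,y$, and may change from line to line.

For $h\in E_q^V$, let $P_h$ be the law of a single replica in the field $h$,
\[
P_h(s)=\exp\Big(-\beta H_0(s)+\sum_i\ip{h_i}{e(s_i)}-F(h)\Big),
\]
where $F(h)$ is the log-partition function. Color symmetry gives $\nabla F(0)=0$. We write $\Ent_Pf=\E_P[f\log f]-\E_Pf\,\log\E_Pf$, and $\bs'\sim\bs$ when two configurations differ in one spin.

\begin{lemma}\label{lem:single}
For all $h$ we have $\|\nabla^2F(h)\|=O(1)$. If $\max_i|h_i|\le2\beta^2$, then
\begin{equation}\label{eq:cov}
\Big\|\nabla^2F(h)-\frac1qI+\frac\beta{q^2}J\Big\|=O(\beta^2),
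\end{equation}
and every $f\ge0$ satisfies
\begin{equation}\label{eq:lsi}
\Ent_{P_h^{\otimes y}}f\le O(1)\sum_{\bs}P_h^{\otimes y}(\bs)\sum_{\bs'\sim\bs}\big(\sqrt{f(\bs')}-\sqrt{f(\bs)}\big)^2 .
\end{equation}
\end{lemma}

The proof is in App.~\ref{app:single}. We now extend $\pi$ by two auxiliary variables, which are used only in the analysis.

The first is the rescaled field $x=h/\rho$ of Eq.~\eqref{eq:pi}, which lives in a product of unit balls. Given $x$, the replicas are independent with law $P_{\rho x}$. The marginal density of $x$ is proportional to $e^{-\lambda\cU(x)}$, where
\[
\lambda=\frac{y\beta\rho^2}{q^2}\ge\beta^{-2},\qquad
\cU(x)=\frac{q^2}{\beta\rho^2}\Big[\sum_i\frac{\rho^2|x_i|^2}{2\beta\gamma_i}-F(\rho x)\Big].
\]
Equations \eqref{eq:adm} and \eqref{eq:cov} give, on the whole domain,
\begin{equation}\label{eq:hess}
\|\nabla^2\cU(x)-K\|=O(\beta),\qquad \nabla\cU(0)=0,\qquad \Big|\frac q\rho\,(\nabla F)(\rho x)-x\Big|=O(\beta)\,|x| .
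\end{equation}
This is the purpose of the two changes in the coupling. The dependence on the degree makes $K$ the Hessian at the paramagnetic point, and the cap makes it the Hessian everywhere, up to $O(\beta)$.

The second variable decouples the few unstable directions, as in Refs.~\cite{KLR,LMRRW}. Write $x=(x^0,x^1)$ for the components on $V_0$ and $V_1$. Let $z\in E_q^k$ be $Z^Tx^0$ plus an independent centered Gaussian vector of covariance $I/\lambda$, and set $\zeta=(z,x^1)$. We keep the name $\pi$ for the joint law of $(\bs,x,z)$. Given $\zeta$, the density of $x^0$ is proportional to $e^{-\lambda\Psi}$, where by (S1) and \eqref{eq:hess}
\begin{equation}\label{eq:Psi}
\Psi(x^0)=\cU(x^0,x^1)+\tfrac12|z-Z^Tx^0|^2,\qquad \nabla^2\Psi=K_0+ZZ^T+O(\beta)\succeq\tfrac\alpha2I .
\end{equation}
The domain is convex, so the Bakry--\'Emery criterion applies~\cite{BL}. This conditional law satisfies $\Ent f\le(\lambda\alpha)^{-1}\E[|\nabla f|^2/f]$, and its $1$-Lipschitz functions are sub-Gaussian with variance parameter $2/(\lambda\alpha)$.

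Let $e^{-\Phi(z,x^1)}$ be the density of $\zeta$ under $\pi$. The next lemma says that $\Phi$ is uniformly concave in $z$ near the origin, and that away from the origin the stopping rule has typically fired. It is proved in App.~\ref{app:landscape}.

\begin{lemma}\label{lem:landscape}
There are $r_0,\eta,\beta_0>0$, depending only on $q,\alpha,L$, such that for $\beta\le\beta_0$ and every $x^1$:
\begin{itemize}
\item[(a)] for all $z$, $\|\nabla_z^2\Phi\|\le C$ and $|\Phi(z,x^1)-\Phi(0,0)|\le C(|z|^2+|V_1|)$;
\item[(b)] for $|z|\le r_0\sqrt N$, $\nabla_z^2\Phi\preceq-\kappa I$ and $|z|^2\le C(|\nabla_z\Phi|^2+|V_1|)$;
\item[(c)] for $|z|>r_0\sqrt N$, $\ \pi\big(\bs\in\Omega,\ |z-Z^Tx^0|\le\beta\sqrt N\ \big|\ \zeta\big)\le2e^{-N}$.
\end{itemize}
\end{lemma}

\section{Escape from the paramagnetic state}
\label{sec:escape}

Let $\Gamma(\bs,\bs')$ be the transition rates. For a probability law $\nu=f\pi$ on configurations, define its relative entropy and its dissipation by
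\[
\cS(\nu)=\Ent_\pi f,\qquad \cE(\nu)=\frac12\sum_{\bs,\bs'}\pi(\bs)\Gamma(\bs,\bs')\big(\sqrt{f(\bs')}-\sqrt{f(\bs)}\big)^2 .
\]
A long-lived metastable state is a law with very small $\cE$. We show that $\Omega$ carries no such law. Moreover, in $\Omega$ the dissipation controls the distance of the entropy from one fixed level, in the manner of a \L ojasiewicz inequality at a nondegenerate saddle.

\begin{proposition}\label{prop:loj}
For $N\ge N_0$, every law $\nu$ supported on $\Omega$ satisfies
\[
\cE(\nu)\ge\kappa,\qquad |\cS(\nu)-\Phi(0,0)|\le C\big(\cE(\nu)+\log N+|V_1|\big).
\]
\end{proposition}

\begin{proof}
Write $\cE=\cE(\nu)$, and extend $\nu$ to $(\bs,x,z)$ with the same density $f(\bs)$. We use two standard consequences of the variational formula for relative entropy. If a vector $X$ is sub-Gaussian under $P$ with variance parameter $\sigma^2$, and $\mathcal A$ is an event, then for any law $P'$
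\begin{equation}\label{eq:DV}
|\E_{P'}X-\E_PX|^2\le2\sigma^2\KL(P'|P),\qquad P'(\mathcal A)\le\frac{\KL(P'|P)+\log2}{\log(1/P(\mathcal A))}.
\end{equation}

\emph{Step 1: from the spins to $z$.} This is a two-scale argument in the spirit of Refs.~\cite{GOVW,BB}. The functions $f_1(x)=\E_\pi[f|x]$ and $f_2(\zeta)=\E_\pi[f|\zeta]$ are smooth and positive. The chain rule gives
\begin{equation}\label{eq:chain}
\cS(\nu)=\cS_1+\cS_2+\E_\nu\log f_2,\qquad \cS_1=\E_\pi\Ent_{\pi(\cdot|x)}f,\qquad \cS_2=\E_\pi\Ent_{\pi(\cdot|\zeta)}f_1 .
\end{equation}
Changing one spin multiplies $\pi$ by at most $e^{\beta L+2\rho}$, so the rates of all single-spin moves are bounded below. Averaging \eqref{eq:lsi} over $x$ therefore gives $\cS_1\le C\cE$. By differentiation,
\[
\nabla\log f_1=y\rho\,\big(\E_\nu[m|x]-\E_\pi[m|x]\big),\qquad
\nabla_z\log f_2=\lambda Z^T\big(\E_\nu[x^0|\zeta]-\E_\pi[x^0|\zeta]\big).
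\]
Since $\nabla^2F$ is bounded everywhere, $m$ is sub-Gaussian under $\pi(\cdot|x)$ with parameter $O(1/y)$. By \eqref{eq:DV}, $\E_\nu|\nabla\log f_1|^2\le C\cS_1$. The log-Sobolev inequality below \eqref{eq:Psi} gives $\cS_2\le C\,\E_\nu|\nabla\log f_1|^2$. A second use of \eqref{eq:DV} gives $\E_\nu|\nabla_z\log f_2|^2\le C\cS_2$. Altogether,
\begin{equation}\label{eq:transfer}
\cS_1+\cS_2+\E_\nu|\nabla_z\log f_2|^2\le C\cE .
\end{equation}

\emph{Step 2: $z$ stays in the concave region.} The sum $\cS_1+\cS_2$ is the $\nu$-average of $\KL(\nu(\cdot|\zeta)\,|\,\pi(\cdot|\zeta))$. Under $\nu$ we have $\bs\in\Omega$, and $z-Z^Tx^0$ is still Gaussian with covariance $I/\lambda$ in bounded dimension. Lemma~\ref{lem:landscape}(c), Eq.~\eqref{eq:DV} and Chebyshev's inequality give
\begin{equation}\label{eq:pout}
p_{\rm out}:=\nu\big(|z|>r_0\sqrt N\big)\le C(\cE+1)/N .
\end{equation}

\emph{Step 3: concavity forces dissipation.} The density of $\zeta$ under $\nu$ is $g=f_2e^{-\Phi}$. For fixed $x^1$ it is the convolution of a compactly supported measure with a Gaussian. We may thus integrate by parts in $z$, which gives $\E_\nu\ip{\nabla_z\log g}{\nabla_z\Phi}=-\E_\nu\tr\nabla_z^2\Phi$. By Lemma~\ref{lem:landscape}(a,b),
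\begin{align*}
\E_\nu|\nabla_z\log f_2|^2&=\E_\nu|\nabla_z\log g|^2+\E_\nu|\nabla_z\Phi|^2-2\,\E_\nu\tr\nabla_z^2\Phi\\
&\ge\E_\nu|\nabla_z\Phi|^2+2\kappa-Cp_{\rm out}.
\end{align*}
For large $N$, Eqs.~\eqref{eq:transfer} and \eqref{eq:pout} now yield
\begin{equation}\label{eq:grad}
\kappa+\E_\nu|\nabla_z\Phi|^2\le C\cE .
\end{equation}
This proves the first claim.

\emph{Step 4: the entropy level.} On $\{|z|\le r_0\sqrt N\}$ we bound $|z|^2$ by Lemma~\ref{lem:landscape}(b). On the complement we use $|z|^2\le2L^2N+2|z-Z^Tx^0|^2$. With \eqref{eq:pout} and \eqref{eq:grad}, this gives $\E_\nu|z|^2\le C(\cE+1+|V_1|)$. By Lemma~\ref{lem:landscape}(a), $|\E_\nu\Phi-\Phi(0,0)|$ obeys a bound of the same form.

Finally, $\E_\nu\log f_2=\E_\nu\Phi+\E_\nu\log g$. Given $\bs$, the $x_i$ are independent with densities at most $C$. Given $(\bs,x)$, the density of $z$ is at most $C$. Hence $\log g\le C(1+|V_1|)$. In the other direction, $x^1$ lies in a product of unit balls and $\E_\nu|z|^2\le CN$, so the differential entropy $-\E_\nu\log g$ is at most $C(\log N+|V_1|)$. Inserting these bounds and \eqref{eq:transfer} in \eqref{eq:chain} proves the second claim.
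\end{proof}

The first inequality of Proposition~\ref{prop:loj} alone would give $O(N)$ sweeps. The following general lemma uses the second one to obtain $O(\log N)$. Its central estimate \eqref{eq:EDI} is a form of the known relation between the cost of a path and the dissipation along it~\cite{MPR}. We give a direct proof.

\begin{lemma}\label{lem:escape}
Consider a finite continuous-time Markov chain, reversible for $\pi>0$, and let $\Lambda=\log(1/\min\pi)$. Let $\tau$ be the exit time from a set $\Omega$. Suppose there are $\kappa>0$, $R\ge0$ and $\cS_*\in\mathbb R$ such that every law $\nu$ supported on $\Omega$ satisfies
\begin{equation}\label{eq:hyp}
\cE(\nu)\ge\kappa\big[1+(|\cS(\nu)-\cS_*|-R)_+\big].
\end{equation}
Then $\PP(\tau>T)\le(1+\Lambda)\,e^{R-\kappa T/2}$ for every initial state and every $T>0$.
\end{lemma}

\begin{proof}
We may assume that the initial state $\bs_0$ lies in $\Omega$, and replace $\Omega$ by the connected component of $\bs_0$ in it. Set
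\[
u_t(\bs)=\frac{\PP_{\bs_0}(\bs_t=\bs,\ \tau>t)}{\pi(\bs)},\qquad v_t(\bs)=\PP_{\bs}(\tau>T-t),\qquad \mathcal P=\PP_{\bs_0}(\tau>T).
\]
Both functions vanish outside $\Omega$. On $\Omega$ they are positive for $0<t<T$, and satisfy $\dot u=\mathcal Lu$ and $\dot v=-\mathcal Lv$, where $\mathcal L$ is the generator. The law at time $t$ of the chain conditioned on $\tau>T$ is $\nu_t=u_tv_t\pi/\mathcal P$.

Let $A_t=\E_{\nu_t}\log u_t$ and $B_t=\E_{\nu_t}\log v_t$. Then $\cS(\nu_t)=A_t+B_t-\log\mathcal P$, while $B_0=\log\mathcal P$ and $B_T=0$. Put
\[
\ell(a',a)=a'\log(a'/a)-a'+a\ \ge\ (\sqrt{a'}-\sqrt a)^2 .
\]
Since $\mathcal L$ is self-adjoint,
\begin{align*}
\mathcal P\dot B_t&=\sum_{\bs\in\Omega}\pi\,u\,\big[\mathcal L(v\log v)-(1+\log v)\mathcal Lv\big]
=\sum_{\bs\in\Omega}\sum_{\bs'}\pi(\bs)\Gamma(\bs,\bs')\,u(\bs)\,\ell\big(v(\bs'),v(\bs)\big)\ge0,\\
-\mathcal P\dot A_t&=\sum_{\bs\in\Omega}\sum_{\bs'}\pi(\bs)\Gamma(\bs,\bs')\,v(\bs)\,\ell\big(u(\bs'),u(\bs)\big).
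\end{align*}
Exchange $\bs$ and $\bs'$ in the second sum by reversibility, and let a prime denote evaluation at $\bs'$. The identity $\sqrt{u'v'}-\sqrt{uv}=\sqrt u(\sqrt{v'}-\sqrt v)+\sqrt{v'}(\sqrt{u'}-\sqrt u)$ gives
\[
\mathcal P(\dot B_t-\dot A_t)\ge\sum_{\bs,\bs'}\pi(\bs)\Gamma(\bs,\bs')\Big[u(\sqrt{v'}-\sqrt v)^2+v'(\sqrt{u'}-\sqrt u)^2\Big]\ge\mathcal P\,\cE(\nu_t).
\]
Therefore
\begin{equation}\label{eq:EDI}
\frac{d}{dt}\cS(\nu_t)\le2\dot B_t-\cE(\nu_t).
\end{equation}
Let $\Theta$ be a primitive of $a\mapsto[1+(|a-\cS_*|-R)_+]^{-1}$. Since $0<\Theta'\le1$ and $\dot B_t\ge0$, Eqs.~\eqref{eq:hyp} and \eqref{eq:EDI} give $\frac d{dt}\Theta(\cS(\nu_t))\le2\dot B_t-\kappa$. The entropy stays in $[0,\Lambda]$, where $\Theta$ varies by at most $2R+2\log(1+\Lambda)$. Integrating over $(0,T)$, we obtain $\kappa T\le-2\log\mathcal P+2R+2\log(1+\Lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dyn}]
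Proposition~\ref{prop:loj} gives \eqref{eq:hyp} with $\cS_*=\Phi(0,0)$, $R=C(\log N+|V_1|)$ and a smaller $\kappa$. Since one spin changes $\pi$ by a bounded factor, $\Lambda\le CN$. Lemma~\ref{lem:escape} concludes the proof.
\end{proof}

\section{Discussion and perspectives}
\label{sec:discussion}

The proof suggests why replicas help. A single copy has only the temperature as a control parameter, and it must be cooled until the signal destabilizes the paramagnet. By then it may already be glassy. With replicas, each copy can stay at high temperature, where its inverse susceptibility is $qI+\beta J+O(\beta^2)$. The coupling subtracts $\beta\gamma_i$ from the diagonal and leaves $\beta K+O(\beta^2)$. Planted directions are unstable when $\theta\mu_2>1$, and the noise directions are stable when $c\theta^2<1$. Both conditions can be met exactly when $\mu_2^2>c$.

This mechanism does not enter the hard phase. For an unedited planted coloring with $1<c\le\cKS$ and $-1/\sqrt c<\theta<0$, the eigenvalue count in App.~\ref{app:spec} shows that $K$ is positive definite w.h.p., so the algorithm never stops.

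Theorem~\ref{thm:main} also shows that a number of sweeps proportional to $N$, as measured in Ref.~\cite{ART}, is not an intrinsic cost of Metropolis dynamics. With our coupling, $O(N)$ sweeps are enough even after a linear number of adversarial edits.

Three questions remain open. The first is whether a single value of $y$ works for all $c>\cKS$, as the simulations at $q=5$ suggest. Our sufficient condition $y\ge q^2\beta^{-7}$ is far from the values used in practice. The second is whether further cooling after time $\tau$ brings the overlap up to that of BP. The third is whether the term $n_e$ in the running time can be removed.

\appendix

\section{Spectrum of the Bethe Hessian}
\label{app:spec}

We prove Proposition~\ref{prop:spec}. Let $\mathcal I=\{j:\theta\mu_j>1\}$. This set contains $2$, and it contains $1$ exactly when $\mu_2>0$. In this appendix $C$ depends only on the model and on $\theta$.

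\emph{Counting negative eigenvalues.} Let $B_{\rm nb}$ be the non-backtracking matrix of $G$. Theorem~4 of Ref.~\cite{BLM} states that, under the assumptions of Sec.~\ref{sec:model}, w.h.p.\ $B_{\rm nb}$ has one eigenvalue $\mu_j+o(1)$ for each $j$ with $\mu_j^2>c$, and all its other eigenvalues have modulus at most $\sqrt c+o(1)$. By \eqref{eq:theta}, at most $|\mathcal I|$ real eigenvalues $\mu$ of $B_{\rm nb}$ satisfy $\theta\mu>1$, counted with multiplicity.

Let $\cB(t)=I-tA+t^2(D-I)$. The Ihara--Bass formula~\cite{Bass} reads $\det(I-tB_{\rm nb})=(1-t^2)^{|E(G)|-N}\det\cB(t)$. As $t$ moves from $0$ to $\theta$, each ordered eigenvalue of $\cB(t)$ that ends up negative must cross zero. At any $t$, the determinant vanishes to order at least $\dim\ker\cB(t)$. Since $|\theta|<1$, we conclude that w.h.p.\ $\cB=\cB(\theta)$ has at most $|\mathcal I|$ negative eigenvalues.

\emph{Test vectors.} Let $A^{(l)}$ count non-backtracking walks of length $l$. Then $AA^{(1)}=A^{(2)}+D$, and $AA^{(l)}=A^{(l+1)}+(D-I)A^{(l-1)}$ for $l\ge2$. For $j\in\mathcal I$ and an integer $n\ge2$, set
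\[
\xi_j(i)=\varphi_j(s_i^*),\qquad X_l=\theta^lA^{(l)}\xi_j,\qquad Y_l=X_l-\theta\mu_jX_{l-1},\qquad u_j=\xi_j+\sum_{l=1}^nY_l .
\]
The recursions give
\[
\cB\sum_{l<n}X_l=(1-\theta^2)\xi_j-X_n+\theta^2(D-I)X_{n-1},\qquad
\cB X_n=X_n-X_{n+1}+\theta^2(D-I)(X_n-X_{n-1}).
\]
Since $u_j=(1-\theta\mu_j)\sum_{l<n}X_l+X_n$, it follows that
\begin{equation}\label{eq:Bu}
\cB u_j=-a_j\xi_j+\theta^2(D-I)Y_n-Y_{n+1},\qquad a_j=(1-\theta^2)(\theta\mu_j-1)>0 .
\end{equation}

The colored graph converges locally in probability to the tree in which the root $o$ has a color of law $p$, and a vertex of color $r$ has a Poisson$(M_{rr'})$ number of children of color $r'$~\cite{vdH}. The size of a ball of fixed radius has all moments bounded uniformly in $N$, by comparison with a branching process. Hence the empirical average of any local function bounded by a polynomial in that size converges in probability to its expectation on the tree.

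On the tree, given the generations up to $l-1$, the variable $Y_l(o)$ has mean zero. Its conditional variance is at most $C\theta^{2l}$ times the size of generation $l-1$. Therefore
\[
\E[(1+d_o)^2Y_l(o)^2]\le C(c\theta^2)^l,\qquad \E\,u_j(o)^2\le C,\qquad \E[u_j(o)\xi_{j'}(o)]=\delta_{j,j'} .
\]
Let $U$ and $\Xi$ have the columns $u_j/\sqrt N$ and $\xi_j/\sqrt N$, $j\in\mathcal I$. Let $\mathsf a=\diag(a_j)$, with extreme entries $a_-\le a_+$, and let $\epsilon_n=(c\theta^2)^{n/2}$. For each fixed $n$, w.h.p.
\[
\|U\|\le C,\qquad\|\Xi\|\le2,\qquad \Xi^TU=I+o(1),\qquad\|\cB U+\Xi\mathsf a\|\le C\epsilon_n ,
\]
with $C$ independent of $n$. For large $n$ this implies $U^T\cB U\preceq-\frac12a_-I$.

\emph{Property (S1).} For $x\in\mathbb R^N$, the vector $x'=x-U(U^T\cB U)^{-1}U^T\cB x$ satisfies $U^T\cB x'=0$. If $\ip{x'}{\cB x'}$ were negative, $\cB$ would be negative definite on a space of dimension $|\mathcal I|+1$, which is excluded. Hence
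\[
\ip x{\cB x}\ge\ip{U^T\cB x}{(U^T\cB U)^{-1}U^T\cB x}\ge-\frac{4a_+^2}{a_-}|\Xi^Tx|^2-C\epsilon_n^2|x|^2 .
\]
Take $b=4a_+^2/(|\theta|a_-)$. Choose $\delta$, independent of $n$, so small that w.h.p.\ $\delta\|U\|^2\le a_-/(4|\theta|)$. Then choose $n$ so large that $C\epsilon_n^2\le|\theta|\delta/2$.

Let $\bar K$ be the matrix \eqref{eq:K} before pruning. It equals $\cB/|\theta|+\delta I$, plus $b(\bm1\bm1^T-I)/N$ when $\mu_2>0$. In that case the last term cancels the contribution of $j=1$ to $b\,\Xi\Xi^T$, up to $bI/N$. In both cases $\bar K+ZZ^T\succeq\frac\delta3I$ for large $N$. This inequality passes to all principal submatrices.

\emph{Property (S2).} Let $U'$ and $\Xi'$ consist of the columns with $j\ge2$. Since $\bm1^TU'/\sqrt N=o(1)$, we have $U'^T\bar KU'\preceq(-a_-/(4|\theta|)+o(1))I$. Obtain $U''$ from $U'$ by setting $u_j(i)$ to zero whenever $d_i>\Delta$ or $|u_j(i)|>\Delta$.

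The entries of $U''^T\cB U''$, $U''^TU''$ and $\Xi^TU''$ are averages of local functions. By dominated convergence, their limits on the tree tend to the untruncated ones as $\Delta\to\infty$. So for a large fixed $\Delta$, w.h.p.
\[
U''^TKU''\preceq-\frac{a_-}{8|\theta|}I,\qquad\|U''\|\le C,\qquad\|\Xi'^TU''-I\|\le\frac14 .
\]
The entries of $U''$ are at most $\Delta/\sqrt N$ in modulus. Setting at most $\varepsilon_0N$ further rows to zero changes $U''$ by at most $\Delta\sqrt{q\varepsilon_0}$ in norm, and $\|K\|$ is bounded. For small $\varepsilon_0$ the three inequalities thus persist, with $16$ in place of $8$ and $\frac12$ in place of $\frac14$. The last one shows that the singular values of the resulting matrix are at least $\frac14$. Its range therefore satisfies (S2) for suitable $\alpha$ and $L$. \qed

\section{A single replica at high temperature}
\label{app:single}

We prove Lemma~\ref{lem:single}. Let $\beta L\le1/100$. Corollary~2.3 and Proposition~1.1 of Ref.~\cite{CMT} then give, for $P=P_h^{\otimes y}$ and uniformly in $h$ and $y\ge1$,
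\begin{equation}\label{eq:AT}
\Ent_Pf\le2\sum_{i,a}\E_P\Ent_{i,a}f,\qquad \Var_Pf\le2\sum_{i,a}\E_P\Var_{i,a}f .
\end{equation}
The subscript $i,a$ refers to the law of the spin $s_i^a$ given all the others.

The matrix $\Sigma=\nabla^2F(h)$ is the covariance of $\bm e=(e(s_i))_i$ under $P_h$. The second inequality in \eqref{eq:AT}, applied to linear functions, gives $\|\Sigma\|=O(1)$.

Now let $\max_i|h_i|\le2\beta^2$. All single-spin conditional probabilities are then at least $1/(2q)$. The log-Sobolev inequality on $q$ points gives $\Ent_{i,a}f\le O(1)\Var_{i,a}\sqrt f$, and \eqref{eq:lsi} follows.

It remains to prove \eqref{eq:cov}. The local field $\phi_i=h_i-\beta\sum_jJ_{ij}e(s_j)$ has norm $O(\beta)$. The conditional mean of $e(s_i)$ is $\chi(\phi_i)$, where $\chi$ is the gradient on $E_q$ of $\phi\mapsto\log\sum_r\exp\ip\phi{e(r)}$. The conditional covariance is $D\chi(\phi_i)$. We have $\chi(0)=0$ and $D\chi(0)=I/q$. Write $\chi(\phi_i)=\phi_i/q+\mathsf r_i$. Since $e(s_i)-\chi(\phi_i)$ is uncorrelated with every $e(s_j)$, $j\ne i$,
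\begin{equation}\label{eq:SD}
\Sigma=\diag\big(\E\,D\chi(\phi_i)\big)-\frac\beta qJ\Sigma+\Cov(\mathsf r,\bm e).
\end{equation}

We have $\E\,e(s_j)=\E\,\chi(\phi_j)=O(\beta)$, so $\E\,\phi_i=O(\beta^2)$. A Taylor expansion then gives $\E\,D\chi(\phi_i)=I/q+O(\beta^2)$.

For $u\in E_q^V$, changing $s_j$ changes $\ip u{\mathsf r}$ by at most $O(\beta^2)\sum_i|J_{ij}||u_i|$. By \eqref{eq:AT}, $\Var\ip u{\mathsf r}=O(\beta^4)|u|^2$. The Cauchy--Schwarz inequality gives $\|\Cov(\mathsf r,\bm e)\|=O(\beta^2)$. Thus \eqref{eq:SD} reads $\Sigma=I/q-(\beta/q)J\Sigma+O(\beta^2)$, and one iteration yields \eqref{eq:cov}. \qed

\section{Computation of the effective potential}
\label{app:landscape}

We prove Lemma~\ref{lem:landscape}. Fix $\zeta=(z,x^1)$. All expectations below are under $\pi(\cdot|\zeta)$.

Let $\bar x$ minimize $\Psi$ on the product of unit balls. Optimality and \eqref{eq:Psi} give $\ip{\nabla\Psi(x^0)}{x^0-\bar x}\ge\frac\alpha2|x^0-\bar x|^2$ for every $x^0$ in the domain. The divergence theorem gives $\lambda\,\E\ip{\nabla\Psi}{x^0-\bar x}\le qN$, because $x^0-\bar x$ points outward on the boundary. Using $\lambda\ge\beta^{-2}$ and sub-Gaussian concentration, we get
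\begin{equation}\label{eq:conc}
\E|x^0-\bar x|^2=O(\beta^2)N,\qquad |x^0-\bar x|=O(\beta)\sqrt N\ \text{ with probability at least }1-e^{-N}.
\end{equation}
Taking $x^0=0$ in the optimality inequality, and using \eqref{eq:hess} and $|x^1|\le\beta\sqrt N$, we also get
\begin{equation}\label{eq:xbar}
|\bar x|\le\tfrac2\alpha|\nabla\Psi(0)|=O\big(|z|+\beta\sqrt N\big).
\end{equation}

\emph{Part (a).} Differentiating twice,
\begin{equation}\label{eq:Phi2}
\nabla_z^2\Phi=\lambda I-\lambda^2\Cov(Z^Tx^0).
\end{equation}
This is bounded, since $\|\Cov(x^0)\|\le2/(\lambda\alpha)$. The function $\Phi(\cdot,0)$ is invariant under color permutations, and these fix no nonzero vector of $E_q^k$. So $\nabla_z\Phi(0,0)=0$, and $|\Phi(z,0)-\Phi(0,0)|\le C|z|^2$. Since $|\nabla_{h_i}F|\le1$, replacing $x^1$ by $0$ changes $\cU$, and hence $\Phi$, by at most $C|V_1|$. This proves (a).

The function $z\mapsto\Phi(z,x^1)-\Phi(z,0)$ is bounded by $C|V_1|$ on all of $E_q^k$ and has a bounded Hessian. Taylor's formula along its gradient then bounds the squared gradient by $C|V_1|$. At $z=0$ this reads
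\begin{equation}\label{eq:grad0}
|\nabla_z\Phi(0,x^1)|^2\le C|V_1| .
\end{equation}

\emph{Part (b).} Let $|z|\le r_0\sqrt N$. By \eqref{eq:conc} and \eqref{eq:xbar}, $\vartheta:=(\E|x^0|^2/N)^{1/2}=O(r_0+\beta)$. Also $\vartheta\le1$. We bound the covariance in \eqref{eq:Phi2} from below by an inequality of Cram\'er--Rao type.

By (S1) and (S2), $Z^T$ is injective on $\mathcal V$, so it maps $\mathcal V\otimes E_q$ onto $E_q^k$. Given $a\in E_q^k$, take $v\in\mathcal V\otimes E_q$ with $Z^Tv=a$. Then
\[
|v|\ge|a|/L,\qquad |v_i|\le L|v|/\sqrt N,\qquad \ip v{K_0v}\le-\alpha|v|^2 .
\]
Define the vector field $\psi_i(x^0)=(1-|x_i|^2)v_i$ and the function $X=\lambda\ip{\nabla\Psi}\psi-\dive\psi$. The $i$th components of $\psi$ and of $(D\psi)\psi$ vanish when $|x_i|=1$, so integration by parts produces no boundary terms. It gives $\E[Xg]=\E\ip\psi{\nabla g}$ for smooth $g$, and in particular $\E X=0$. Taking $g=X$ and integrating by parts once more,
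\[
\E X^2=\E\big[\lambda\ip\psi{\nabla^2\Psi\,\psi}+\tr\big((D\psi)^2\big)\big].
\]
Both $|\psi-v|^2$ and $\tr((D\psi)^2)=4\sum_i\ip{x_i}{v_i}^2$ are at most $4L^2|v|^2|x^0|^2/N$. For $g=\ip a{Z^Tx^0}$, the inequality $\Var(g-X/\lambda)\ge0$ and \eqref{eq:Psi} give
\begin{align*}
\lambda\Var g&\ge2\,\E\ip a{Z^T\psi}-\lambda^{-1}\E X^2\\
&\ge2|a|^2-\big(\ip v{K_0v}+|a|^2\big)-O(\vartheta+\beta)|v|^2\ \ge\ |a|^2+\big(\alpha-O(r_0+\beta)\big)|v|^2 .
\end{align*}
Fix $r_0$ and $\beta_0$ so small that the last bracket is at least $\alpha/2$. Then \eqref{eq:Phi2} gives $\nabla_z^2\Phi\preceq-\frac{\lambda\alpha}{2L^2}I$ on the ball $|z|\le r_0\sqrt N$. Consequently $\kappa|z|\le|\nabla_z\Phi(z,x^1)-\nabla_z\Phi(0,x^1)|$ on this ball, and \eqref{eq:grad0} completes the proof of (b).

\emph{Part (c).} Given $(x,z)$, the vector $m-\nabla F(\rho x)$ is centered and sub-Gaussian with parameter $O(1/y)$, in dimension at most $qN$. By a net argument its norm is $O(\sqrt{N/y})$ with probability at least $1-e^{-N}$. Admissibility gives $q/(\rho\sqrt y)\le\beta$. Extend $\bar x$ by zero on $V_1$. By \eqref{eq:hess} and \eqref{eq:conc}, outside an event of probability $2e^{-N}$,
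\begin{equation}\label{eq:good}
|x^0-\bar x|+|\tilde m-\bar x|=O(\beta)\sqrt N .
\end{equation}
It suffices to show that \eqref{eq:good}, $|z|>r_0\sqrt N$ and $|z-Z^Tx^0|\le\beta\sqrt N$ together imply $\bs\notin\Omega$.

Under these conditions $|z-Z^T\bar x|=O(\beta)\sqrt N$. With \eqref{eq:hess}, this gives
\[
|\bar x|\ge\big(r_0-O(\beta)\big)\sqrt N/L,\qquad |\nabla\Psi(\bar x)-K_0\bar x|=O(\beta)\sqrt N .
\]
At the constrained minimum, either $\nabla_i\Psi(\bar x)=0$, or $|\bar x_i|=1$ and $\nabla_i\Psi(\bar x)$ is a negative multiple of $\bar x_i$. In both cases $\ip{\bar x_i}{\nabla_i\Psi(\bar x)}=-|\nabla_i\Psi(\bar x)|$. Summing over $i$ and using $|(K_0\bar x)_i|\le2L$,
\[
\ip{\bar x}{K_0\bar x}\le-\sum_i|(K_0\bar x)_i|+O(\beta)N\le-\frac{|K_0\bar x|^2}{2L}+O(\beta)N .
\]
By (S1), $K_0$ has at most $k$ eigenvalues below $\alpha$. By (S2), it has at least $k$ eigenvalues not exceeding $-\alpha$. So it has none in $(-\alpha,\alpha)$, and $|K_0\bar x|\ge\alpha|\bar x|$. Together with \eqref{eq:good}, we obtain
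\[
\ip{\tilde m}{K\tilde m}\le-\Big(\frac{\alpha^2r_0^2}{2L^3}-O(\beta)\Big)N .
\]
Taking $\eta=\alpha^2r_0^2/(4L^3)$ and decreasing $\beta_0$ gives $\bs\notin\Omega$. \qed

\end{document}
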